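# Near-Additive Latency Bounds in Time-Sensitive Networking without Clock Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider routes of $H$ hops and $N$ flows per port, each with a burst of one packet. The latency bound of Asynchronous Traffic Shaping (ATS) is then about $NH$ packet times, whereas schedules based on a common clock reach $O(N+H)$. We construct a deterministic regulator that needs no common clock, feedback or control messages, and guarantees $O(N\log^4 n+H\log^2 n)$ packet times beyond the fixed port and link latencies. Here $n$ bounds the size of the network and the ratios of its time constants. The guarantee holds in every topology, at any fixed load below one, for all conforming traffic and all clock offsets, provided that clock drift and unmeasured link jitter stay below an explicit threshold. The regulator uses per-flow queues, packet tags, and tables drawn at random once. Its constants are large, so the result is asymptotic. We also prove two lower bounds on explicit networks. Without tags, no asynchronous mechanism improves on ATS by a factor of two, even at polynomial network size. With arbitrary tags but no feedback, a factor $\Omega(\log n/\log\log n)$ over $N+H$ cannot be avoided.

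## I. Introduction

Time-Sensitive Networking (TSN) offers two ways to bound latency. Time-triggered mechanisms reserve transmission instants and depend on a common clock. Asynchronous mechanisms let every clock run freely. The main asynchronous mechanism is ATS, which reshapes all flows at every hop with interleaved regulators [2], [3]. Mohammadpour, Stai, Mohiuddin and Le Boudec [1] analyzed it together with the Credit Based Shaper (CBS). Up to a correction of at most one packet per hop, their end-to-end bound for a flow $f$ is

$$\sum_{e\in f}\Big(T_e+\tau_e+\frac{B_e}{R_e}\Big). \tag{1}$$

Here $R_e$ and $T_e$ are the service rate and latency of port $e$, $\tau_e$ is its link delay, and $B_e$ is the total burst of its flows. Later analyses refine the terms but keep the sum [4], [5]. With $N$ one-packet bursts per port, the sum is $NH$ packet times. The bound for per-flow fair queuing has the same order when $N$ flows share each link equally [6].

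It is observed in [1] that the end-to-end bound is smaller than the sum of the per-switch bounds. We ask how far this sub-additivity can go. Any single port may receive $N$ packets at once. Must a packet in an asynchronous network risk paying for this at every hop?

With a common clock, latency $O(N+H)$ is achievable, both for a batch of packets [7] and for regulated flows [8]. Andrews and Zhang [9] obtain a nearly additive bound from randomly placed tokens and a fixed time increment per hop. It holds with high probability for a given alignment of the sources' clocks. Free-running clocks change their alignment, however, and a worst-case guarantee must cover all alignments.

The closest result is due to Haeupler, Patel, Roeyskoe, Stein and Zuzic [10]. They give deterministic local rules that deliver any batch of packets, on routes from a known polynomial-size set, in nearly additive time. Their nodes share a global step counter and move together through phases, each of which delivers half of the remaining packets.

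We take random slots from [9] and time-carrying tags from jitter control [11]. From [10] we take the union bound over all sets of packets, the refusal of an entire overfull group, and the halving argument. Our setting has two further difficulties. There are no global phases, so packets at all stages of retry meet at the same port. Traffic also arrives forever, at nearly full load, and a fixed share of the link for each retry stage would limit the load to $O(1/\log n)$. We therefore let the shares follow the flows, using a few early packets to announce each flow's stage. We obtain the following results.

i) We give a regulator that replaces the interleaved regulator in the architecture of [1]. At a fixed load below one, and under the timing condition (7), it replaces $\sum_{e\in f}B_e/R_e$ in (1) by $O(\log^4 n)\max_{e\in f}B_e/R_e$ plus $O(\log^2 n)$ packet times per hop (Theorem IV.1 and Corollary IV.1). It needs tags and per-flow queues. To our knowledge, this is the first nearly additive worst-case bound for arbitrary topologies that holds for all clock offsets.

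ii) We give networks of polynomial size in which every asynchronous mechanism without tags has worst-case latency above half of (1), even with per-flow queues (Theorem IV.2).

iii) We give networks of exponential size in which the same holds with arbitrary tags and downstream messages (Theorem IV.3). Some dependence on $n$ in i) is thus necessary.

The model is in Section II and the regulator in Section III. Sections IV and V state the delay and backlog bounds. Section VI compares the mechanisms on two families of networks, and Section VII lists open questions.

## II. System Model

### A. Architecture of a Node

Let $\mathcal E$ be the set of output ports of hosts and switches. We study one traffic class. As in [1], each port has a regulator followed by a class-based FIFO system (CBFS).

We assume only that the CBFS of port $e$ is FIFO and offers the class the service curve $R_e[t-T_e]^+$. Values for a CBS in the presence of control-data and best-effort traffic are given in [1, Theorem III.1]. For a dedicated link, $R_e$ is the line rate and $T_e=0$. An input with arrival curve $rt+b$, where $r\le R_e$, has delay at most $T_e+b/R_e$ and backlog at most $b+rT_e$ [12].

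After its last bit leaves port $e$, a packet reaches the next regulator, or its destination, after a time in $[\tau_e-\eta,\tau_e]$. Thus $\eta$ is the delay variation that nodes cannot measure. Links preserve the order within a flow.

### B. Flows

Each flow $f$ in a set $F$ has a route of distinct ports $e_{f,1},\dots,e_{f,H_f}$, the first of which is at its source. We write $e\in f$ if $e$ is on the route. Every port is on some route, and cyclic dependencies are allowed.

Packets have at most $L$ bits, including any tag. At its source, $f$ has the leaky-bucket arrival curve $r_ft+b_f$, with $b_f\ge L$. This also covers the length-rate-quotient flows of [1].

The network is initially empty. A flow is *active* in an execution if it ever sends traffic. The load condition, for some $0<\epsilon<1$, is

$$\sum_{f\text{ active},\ e\in f}r_f\le(1-\epsilon)R_e\qquad\text{for all }e\in\mathcal E. \tag{2}$$

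Latency is measured from the generation of a packet, so it includes any wait at the source.

### C. Clocks and Asynchronous Mechanisms

Each node has a clock with an arbitrary unknown offset. Its rate may vary arbitrarily within $[1,1+\gamma]$.

A mechanism is *asynchronous* if it meets two conditions:

- Each node acts deterministically on its own clock, on what it has received, and on a static configuration. The configuration may depend on the whole network and on $F$.
- Information travels only along the links used by flows, in their direction.

It is *tagless* if, in addition, nodes send only unmodified data packets and observe only their flows, lengths and arrival times. ATS, CBS, static priority and fair queuing are tagless. Worst cases are taken over all conforming traffic and all clocks.

### D. Other Notation

We set $H=\max_fH_f$, $R_{\max}=\max_eR_e$ and $B_e=\sum_{f:\,e\in f}b_f$. The *size* $n\ge2$ is any upper bound on $|F|$, $|\mathcal E|$, $1/\epsilon$, and the ratio of each of $L/r_f$, $L/R_e$ and $T_e+\tau_e$ to $L/R_{\max}$.

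## III. The Train Regulator

A source groups its packets into *trains*. A train advances in slots defined by the clock of its own source. A port that sees too many slots at once refuses them. A train that loses many slots continues in the next round, where it competes only with trains that are equally late.

### A. Parameters

For an absolute constant $C_0$ chosen below, let

$$u=\lceil 20/\epsilon\rceil,\quad \zeta=1/u,\quad \Lambda=\lceil C_0\log_2 n\rceil,\quad \beta=u\Lambda,\quad q=4u^3\Lambda^2,\quad G=uL.$$

Fix an integer $K\ge q$. The default is $K=q$, and larger values tolerate larger timing errors. For ports and flows, define

$$w_e=\frac{KG}{R_e},\qquad \delta_e=T_e+\tau_e+3w_e,\qquad \Delta_{f,j}=\sum_{i<j}\delta_{e_{f,i}},\qquad P_f=\frac{G}{(1+4\zeta)r_f},$$

$$g_f=\Big\lceil \frac{5\max_{e\in f}w_e}{P_f}\Big\rceil,\qquad m_f=u(q\beta+q+2g_f),\qquad Q_f=(1+\zeta)m_fP_f.$$

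Then

$$Q_f=O\big(u^6\Lambda^3L/r_f+u\max_{e\in f}w_e\big). \tag{3}$$

Finally, let

$$\bar D=\max_f\big(\Lambda Q_f+\Delta_{f,H_f+1}\big),\qquad \xi=\frac{KL}{R_{\max}}=\zeta\min_ew_e,\qquad W=(u+1)\bar D,\qquad M=\Big\lceil \frac{3\Lambda W}{\xi}\Big\rceil.$$

By (3), $M\le(n\Lambda)^{O(1)}$ for every $K$. We can therefore choose $C_0$ so that

$$\big(|F|H^2+|\mathcal E|\big)(M+1)^2\le2^\Lambda. \tag{4}$$

### B. Rounds and Slots

Let $v_f(t)$ be the source clock of $f$ at true time $t$. *Round* $\nu\in\mathbb Z$ of $f$ is the interval $[\nu Q_f,(\nu+1)Q_f)$ on this clock. It consists, in order, of:

- a *pilot phase* of $q$ intervals of length $\beta P_f$;
- a guard of length $g_fP_f$;
- a *main phase* of $m_f+q$ intervals of length $P_f$;
- a second guard of length $g_fP_f$.

Each interval of the two phases contains one instant, called a *slot*. The relative position of the $i$th slot within its interval is a table entry $U(f,\nu\bmod M,i)\in(0,1)$. The nodes on the route know the table. We write $x_s$ for the source-clock time of slot $s$.

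### C. Operation of a Source

Rounds alternate between *blocks* of $\beta$ rounds and pauses of $\Lambda$ rounds. At the start of a round $k$ that lies in a block, the source packs its waiting packets, greedily and in order, into at most $m_f$ *cells* of at most $G$ bits each. These cells, if there are any, form *train* $k$ and enter the first regulator. The last cell is the *tail*.

The tag of a packet identifies its cell and train, marks the end of the cell and the tail, and gives the slot in which the cell was last released. It also carries an estimate of $v_f$, which is exact at the source. A node advances the estimate with its own clock while it holds the packet, and adds $\tau_e$ for the link of port $e$.

### D. Operation of a Port

The regulator of port $e$ keeps one FIFO queue of complete cells per flow. It divides its own time into *frames* of length $w_e$.

Consider a frame end and a flow $f$ with $e=e_{f,j}$ whose queue is not empty. The port reads the estimate $\hat v$ from one queued packet. It then *examines*, in order, all slots $s$ not yet examined that satisfy $x_s+\Delta_{f,j}\le\hat v$.

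Let $s$ belong to round $\nu$. A queued cell is *present* for $s$ if hop $j-1$ released it in slot $s$ or earlier. For $j=1$, it is present if its train number is at most $\nu$. Suppose that the first cell in the queue is present and belongs to train $k$. The train then *requests* $s$, at *level* $\ell=\nu-k$, if all of the following hold.

- **R1.** No other train of $f$ has made a request at this port in round $\nu$.
- **R2.** Hop $j-1$ released a cell of train $k$ in slot $s$, or the tail of train $k$ is present.
- **R3.** If $s$ is a main slot, the train has requested a pilot slot of round $\nu$ at this port.

If the request is granted, the first cell is released into the CBFS. If it is refused, the cell stays. After examining the last slot of round $k+\Lambda-1$, the port discards any remaining cells of train $k$, so levels range over $0,\dots,\Lambda-1$. We will prove that nothing is ever discarded.

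A flow is *registered* at the level of its most recent pilot request at an earlier frame end, whether that request was granted or not. A flow with no such request is not registered. The *quota* of level $\ell$ is

$$\kappa_{e,\ell}=(1+15\zeta)K\Big(\rho_{e,\ell}+\frac1\beta\Big),\qquad \rho_{e,\ell}=\frac1{R_e}\sum_{f\text{ registered at }\ell}r_f. \tag{5}$$

At each frame end the port makes two passes. In a trial pass, it counts the requests that each level would make if all were granted. A level whose count exceeds its quota is *closed* for this frame, and the others are *open*. In the final pass, the port grants all requests at open levels and refuses all requests at closed levels.

Each flow is registered at no more than one level, and $\epsilon\ge20\zeta$. Hence (2) gives

$$\sum_{\ell=0}^{\Lambda-1}\kappa_{e,\ell}\le(1+15\zeta)(1-\epsilon+\zeta)K\le(1-\zeta)K. \tag{6}$$

## IV. Delay Bounds

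### A. Upper Bound on the End-to-End Delay

**Theorem IV.1.** *Draw the table entries independently and uniformly. With probability at least $1-2^{-\Lambda}$, the tables have the following property. In every execution in which the flows conform to their leaky buckets, the load condition (2) holds, and*

$$J:=\gamma\bar D+H\eta\le\frac{KL}{3R_{\max}}, \tag{7}$$

*every packet of every flow $f$ is delivered, in order, with latency at most*

$$D_f=\frac{b_f}{r_f}+(2\Lambda+1)Q_f+\sum_{e\in f}(T_e+\tau_e+3w_e). \tag{8}$$

*For $K=q$ and an active flow $f$, this is*

$$D_f=\frac{b_f+O(\epsilon^{-6}\log^4n)L}{r_f}+\sum_{e\in f}\Big(T_e+\tau_e+O(\epsilon^{-4}\log^2n)\frac{L}{R_e}\Big). \tag{9}$$

See Appendix A for the proof.

*Remark.* Randomness is used only to find the tables. One successful draw works forever, against sources and clocks that know the tables, and for every set of active flows that satisfies (2).

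*Remark.* Condition (7) limits the timing error accumulated during the life of one packet. It does not restrict clock offsets. It can also be met under drift that is independent of the flow rates. Suppose that all ports have rate $R$ and $\eta=0$, and let $\bar D_0$ be the value of $\bar D$ for $K=q$. The definitions give $\bar D\le2\bar D_0+u(11u\Lambda+3H)KL/R$. If $6\gamma u(11u\Lambda+3H)\le1$, then $K=\max\{q,\lceil12\gamma\bar D_0R/L\rceil\}$ satisfies (7), with $\bar D\le6\bar D_0$.

Sharing out the spare capacity gives a bound that can be compared directly with (1).

**Corollary IV.1.** *Suppose that (2) holds with all flows active. Let $\Phi_f=\max_{e\in f}B_e/R_e$. Configure the regulator with $K=q$, slack $\epsilon/2$ and rates $r'_f=r_f+\epsilon b_f/(2\Phi_f)$, and assume (7) for this configuration. Then there are tables for which the worst-case latency of each flow $f$ is at most*

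$$O(\epsilon^{-7}\log^4n)\max_{e\in f}\frac{B_e}{R_e}+\sum_{e\in f}\Big(T_e+\tau_e+O(\epsilon^{-4}\log^2n)\frac L{R_e}\Big).$$

*Proof.* For each port, $\sum_{f:\,e\in f}b_f/\Phi_f\le R_e$, so the new rates satisfy (2) with $\epsilon/2$. Also $L/r'_f\le b_f/r'_f\le2\Phi_f/\epsilon$. Apply (9) with size $2n$. ∎

### B. Lower Bound without Tags

The lower bounds use store-and-forward links of rate one, packets of length one, and $T_e=\tau_e=\gamma=\eta=0$. Every flow has burst one and an arbitrary positive rate of at most $1/N$. The load may therefore be arbitrarily small.

A *box* consists of an entry switch, an exit switch, a link between them shared by $N$ flows, and $N$ private links that leave the exit switch. In an *$(N,h)$-network*, each flow leaves its own source on a private link and crosses one box in each of $h$ layers. Thus $H=2h+1$, and the ATS bound (1) equals $1+h(N+1)$.

**Theorem IV.2.** *For all $N,h\ge2$, there is an $(N,h)$-network with at most $4N\max(N,h)^2$ flows in which, under every tagless asynchronous mechanism, some flow has worst-case latency at least $1+h(N+3)/2$.*

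See Appendix B for the proof.

### C. Lower Bound with Tags

**Theorem IV.3.** *For all $N,h\ge2$, there is an $(N,h)$-network with $N^h$ flows in which, under every asynchronous mechanism, some flow has worst-case latency at least $1+h(N+3)/2$. This holds even if tags and downstream messages are unlimited and use no capacity.*

See Appendix C for the proof.

*Remark.* Both proofs treat a box as a black box. Its two switches can therefore be replaced by balanced binary trees. Switches then have bounded degree, routes have $O(h\log N)$ hops, and (1) is still within a constant factor of the lower bound.

## V. Backlog Bounds

Assume the conditions of Theorem IV.1, with tables that have its property. The proof of Lemma A.2 shows that the input of the CBFS of port $e$ has arrival curve $R_e(t+w_e)$. Its backlog is therefore at most $R_e(T_e+w_e)$.

For the regulator, let $e=e_{f,j}$. Set $\delta'=\delta_{e_{f,j-1}}$, or $\delta'=0$ if $j=1$. By Lemma A.2, train $k$ can have packets there only while

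$$kQ_f-\delta'-J\le v_f(t)-\Delta_{f,j}\le(k+\Lambda)Q_f.$$

At any time, at most $\Lambda+2+\delta'/Q_f$ trains satisfy this. Each has at most $m_fG\le2r_fQ_f$ bits. The backlog of $f$ in the regulator is thus at most

$$2r_f\big((\Lambda+2)Q_f+\delta'\big).$$

For $K=q$, this is $O(\epsilon^{-6}\log^4n)L+2r_f\delta'$. It does not accumulate along the route.

## VI. Case Study

We take the networks of Theorems IV.2 and IV.3 with $h=N$ and flow rates $1/(2N)$. The table shows the worst-case latency over all flows.

| Mechanism | First network, $n=O(N^4)$ | Second network, $n=N^{\Theta(N)}$ |
|---|---|---|
| Common clock | $\le3N+1$ | $\le3N+1$ |
| ATS | $\le N^2+N+1$ | $\le N^2+N+1$ |
| Best tagless asynchronous | $>N^2/2$ | $>N^2/2$ |
| Best asynchronous | $O(N\log^4N)$ | $>N^2/2$ |

For the first row, Appendices B and C color the flows with $N$ colors so that the colors in each box are distinct. A source of color $i$ sends only at times congruent to $i$ modulo $N$. A packet then waits less than $N$ at its source and never waits again.

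### A. Sub-additivity of the End-to-End Delay

In the first network, the flows of one box share no other box. If only they are active, their upstream clocks can be shifted independently, so that $N$ packets arrive together. This is also true under the train regulator. The worst-case delays of the boxes on a route therefore add up to at least $N^2$, while the end-to-end worst case is $O(N\log^4N)$. The gap between the two, which is less than a factor of two in the case study of [1], is here a factor $\Omega(H/\log^4H)$.

### B. Cost of Asynchrony

In the second network, $N=\Theta(\log n/\log\log n)$. Every asynchronous mechanism is thus slower than the synchronized schedule by a factor $\Omega(\log n/\log\log n)$. Corollary IV.1 limits the factor over $N+H$ to $O(\log^4n)$ in every network with the links, clocks and bursts of Section IV-B and a fixed load below one.

We have not optimized the constants. For $\epsilon=1/2$, a frame already exceeds $10^7$ packet times. As configured here, the regulator does not improve on ATS in networks of practical size.

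## VII. Conclusion

At a fixed load below one, and with limited drift and jitter, an asynchronous network can pay for multiplexing a polylogarithmic number of times instead of once per hop. In general this requires tags: without them, the bound of [1] is optimal within a factor of two on suitable networks. Three questions remain open. The first is the exact cost of asynchrony, between $\log n/\log\log n$ and $\log^4n$. The second is an explicit construction of the tables. The third is whether a design with practical constants and few queues exists.

## Appendix A. Proof of Theorem IV.1

By Lemma A.4, the tables are *good*, in the sense defined there, with probability at least $1-2^{-\Lambda}$. By Lemma A.5, good tables never cause a discard. Adding the delays of Lemmas A.1 and A.2(d) gives (8). All queues are FIFO for each flow, so order is preserved. Equation (9) follows from (3) and $r_f\le R_e$. ∎

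The lemmas on executions assume conforming flows, (2) and (7). In particular, $3J\le\xi\le\zeta w_e\le w_e/20$ for every port, and $\gamma\le\zeta$. Consecutive phases of a flow $f$ are at least $5w_e$ apart for every $e\in f$. The *age* of a cell is the true time since its train was formed.

**Lemma A.1.** *A packet of $f$ joins a train within $b_f/r_f+(\Lambda+1)Q_f$ of its generation.*

*Proof.* Let the packet be generated at $t_1$ and join a train at $t_2$. Let $t_0\le t_1$ be the start of the backlogged period of the source that contains $t_1$.

At least $(t_2-t_0)/Q_f-1$ rounds start in $(t_0,t_2)$. Among any $z$ consecutive rounds, at least $(z-\Lambda)/(1+\zeta)$ lie in blocks. Every train formed in $(t_0,t_2)$ leaves a packet behind, so it holds more than $m_f(G-L)=(1-\zeta)m_fG$ bits. All these bits were generated in $[t_0,t_1]$. Since

$$\frac{(1-\zeta)m_fG}{(1+\zeta)Q_f}=\frac{(1-\zeta)(1+4\zeta)}{(1+\zeta)^2}\,r_f\ge r_f,$$

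we obtain $r_f\big(t_2-t_0-(\Lambda+1)Q_f\big)\le b_f+r_f(t_1-t_0)$, which is the claim. ∎

**Lemma A.2.** *The following hold for any tables and any frame end $t$ of a port $e=e_{f,j}$.*

*(a) If slot $s$ of $f$ is requested at $t$, in either pass, then $-J\le v_f(t)-\Delta_{f,j}-x_s\le w_e+2J$.*

*(b) At $t$, an open level $\ell$ has at most $\kappa_{e,\ell}$ grants, and a closed level $\ell$ has more than $\kappa_{e,\ell}$ refusals.*

*(c) A cell released at $t$ in slot $s$ reaches the next regulator, or the destination, while $v_f<x_s+\Delta_{f,j+1}-J$. In particular, it arrives before hop $j+1$ examines $s$.*

*(d) A cell of train $k$ is not in the regulator of hop $j$ after $v_f$ reaches $(k+\Lambda)Q_f+\Delta_{f,j}$. It is delivered or discarded at an age below $\Lambda Q_f+\Delta_{f,H_f+1}$.*

*Proof.* At age $a$, the estimate in a packet differs from $v_f$ by at most $\gamma a+H\eta$. All errors are therefore at most $J$ up to the first violation of (d), if there is one. We prove (a)–(c) up to that time, by induction over the frame ends of the network in chronological order. We then show that there is no violation.

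(a) The lower bound holds because the estimate has reached $x_s+\Delta_{f,j}$.

For the upper bound, consider the cell for which $s$ is requested. By (c) at an earlier frame end, or by the formation of its train, it arrived no later than source time $x_s+\Delta_{f,j}$. The queue has been nonempty since its arrival. Hence $s$ is examined no later than the first frame end after source time $x_s+\Delta_{f,j}+J$. A frame lasts at most $(1+\gamma)w_e\le w_e+J$ on the source clock.

(b) By (a), all requests of one flow at $t$ lie in one phase. Its first request is the same in both passes. By R1, all its requests then belong to one train and have one level. If that level is open, the two passes agree for this flow. If it is closed, the cells stay in the queue, so every slot requested in the trial pass is requested again and refused.

(c) By (b) and (6), each frame end releases at most $(1-\zeta)KG=(1-\zeta)R_ew_e$ bits. Frame ends are at least $w_e/(1+\gamma)\ge(1-\zeta)w_e$ apart. The input of the CBFS up to $t$ thus has arrival curve $R_e(\cdot+w_e)$. Since the CBFS is FIFO, the cell spends at most $T_e+w_e$ in it.

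The time in the CBFS and on the link is then at most $T_e+w_e+\tau_e+J$ on the source clock. With (a), the cell arrives when

$$v_f\le x_s+\Delta_{f,j}+T_e+\tau_e+2w_e+3J<x_s+\Delta_{f,j+1}-J.$$

(d) Let $s$ be the last slot of round $k+\Lambda-1$. Then $x_s\le(k+\Lambda)Q_f-5w_e$. By (c), any cell of train $k$ that is sent to hop $j$ arrives by source time $x_s+\Delta_{f,j}$. As in (a), it is released or discarded by source time $x_s+\Delta_{f,j}+w_e+2J$. This proves the first claim. Together with (c), it shows that the cell leaves the network before source time $(k+\Lambda)Q_f+\Delta_{f,H_f+1}$. True durations do not exceed source-clock durations, so the second claim follows. ∎

For $0\le\ell\le\Lambda$, train $k$ *reaches level* $\ell$ if the last hop does not release its tail in a round before $k+\ell$. A train that makes a request at level $\ell$ reaches level $\ell$. A train that suffers a discard reaches level $\Lambda$. Train $k$ is *stalled at level* $\ell$ if at least $q$ slots of round $k+\ell$ are refused to it.

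**Lemma A.3.** *The following hold for any tables.*

*(a) A given slot is refused to a given train at no more than one hop.*

*(b) The hops at which a train makes requests in a given round form an interval. At each of them it makes a pilot request in that round.*

*(c) If train $k$ reaches level $\ell+1$, then some train $k'\le k$ of the same flow and block is stalled at level $\ell$.*

*Proof.* Fix a train and a slot $s$ in one of its $\Lambda$ rounds. Let $a(s)$ be the first hop that has not released the tail in a slot before $s$. Earlier hops hold no cell of the train and make no request. At a hop $j>a(s)$, both alternatives of R2 require that hop $j-1$ granted $s$ to the train. The hops that request $s$, if there are any, thus form an interval $[a(s),b(s)]$, and only the last of them can refuse. This proves (a).

The tail moves only through grants. If $s'$ is the next slot after $s$ that the train requests anywhere, then $a(s)\le a(s')\le b(s)+1$. The union of these intervals over one pilot phase is therefore an interval. Rule R3 now gives (b).

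For (c), let $k'$ be the first train of the block that reaches level $\ell+1$, and let $\nu=k'+\ell$. Earlier trains of the block have left the last hop in rounds before $\nu$. Trains of earlier blocks cannot use round $\nu$, because of the pause. Later trains queue behind $k'$. Hence, in round $\nu$, no other train precedes $k'$ in a queue, and R1 never blocks $k'$.

Since $k'$ reaches level $\ell+1$, the hop $a(s)$ exists for every slot $s$ of round $\nu$. By Lemma A.2(c), the tail is present for $s$ at that hop, and a cell released in slot $s$ is present for $s$ at the next hop. A pilot slot that is refused nowhere is thus granted at all hops from $a(s)$ to $H_f$.

Suppose that $k'$ is not stalled at level $\ell$. Then one of the $q$ pilot slots is refused nowhere. From then on, R3 holds at all hops from the tail to $H_f$. So every main slot that is refused nowhere is granted at the last hop. There are more than $m_f$ such slots, but the train has at most $m_f$ cells. This is a contradiction. ∎

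We now define good tables, without reference to any execution. Let $\Gamma=\{0,\xi,2\xi,\dots,M\xi\}$.

- A *round descriptor* is a tuple $(f,\mu,\theta,I)$, where $f$ is a flow, $0\le\mu<M$, $\theta\in\Gamma$, and $I$ is a nonempty interval of hops of $f$. Its slots are those given by row $\mu$ of the table of $f$.
- A *window* is a pair $(e,t)\in\mathcal E\times\Gamma$.
- A slot of the descriptor, at offset $y$ from the start of its round, *meets* the window if $e=e_{f,j}$ for some $j\in I$ and

$$\theta+\Delta_{f,j}+y\in[t-w_e-2\xi,\ t+2\xi]. \tag{10}$$

Let $\mathcal R$ be a set of descriptors with distinct pairs $(f,\mu)$, and let $\mathcal W$ be a set of windows. Let $X$ be the number of slots of $\mathcal R$ that meet at least one window of $\mathcal W$. Let $\bar X$ be the mean of $X$ under uniformly random tables. It depends only on $\mathcal R$ and $\mathcal W$. The tables are *good* if, for all such $\mathcal R$ and $\mathcal W$,

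$$X\le(1+\zeta)\bar X+2u\Lambda\big(|\mathcal R|+|\mathcal W|\big). \tag{11}$$

**Lemma A.4.** *Uniformly random tables are good with probability at least $1-2^{-\Lambda}$.*

*Proof.* Fix $\mathcal R$ and $\mathcal W$, and let $d=|\mathcal R|+|\mathcal W|\ge1$. Each slot depends on its own table entry, so $X$ is a sum of independent indicators. Hence

$$\mathbb E\big[\exp(\zeta X)\big]\le\exp\big((\exp(\zeta)-1)\bar X\big)\le\exp\big(\zeta(1+\zeta)\bar X\big).$$

By Markov's inequality, (11) fails with probability at most $\exp(-2\Lambda d)$. By (4), there are at most $2^\Lambda$ descriptors and windows in total, and so at most $2^{\Lambda d}$ choices of size $d$. Finally, $\sum_{d\ge1}2^{\Lambda d}\exp(-2\Lambda d)\le2^{-\Lambda}$. ∎

**Lemma A.5.** *With good tables, no train reaches level $\Lambda$.*

*Proof.* Suppose that some train does. Choose the origin of true time so that this train is formed at time $\Lambda W$. Let $\mathcal A_\ell$ be the set of trains, of all flows, that reach level $\ell$ and are formed in $[\ell W,(2\Lambda-\ell)W]$. Then $|\mathcal A_\Lambda|\ge1$.

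Every round lasts at least $100\xi$, so at most $M$ rounds of each flow start in $[0,M\xi]$. This interval contains $[0,3\Lambda W]$. Hence $|\mathcal A_0|\le|F|M<2^\Lambda$, and we obtain a contradiction once we show that

$$|\mathcal A_{\ell+1}|\le|\mathcal A_\ell|/2\qquad\text{for }0\le\ell<\Lambda. \tag{12}$$

*Step 1: collecting refusals.* For each train of $\mathcal A_{\ell+1}$, choose a stalled train as in Lemma A.3(c). Let $\mathcal B$ be the set of chosen trains. A block has at most $\beta$ trains, so $|\mathcal A_{\ell+1}|\le\beta|\mathcal B|$.

Let $\mathcal Z$ be the set of pairs $(e,t)$, of a port and one of its frame ends, at which a level-$\ell$ request of a train in $\mathcal B$ is refused. Let $Y$ be the number of level-$\ell$ requests, of all trains, refused at these pairs. By the definition of stalling and Lemma A.2(b),

$$Y\ge q|\mathcal B|,\qquad Y\ge\sum_{(e,t)\in\mathcal Z}\kappa_{e,\ell}(t)\ge\frac K\beta|\mathcal Z|\ge4u^2\Lambda|\mathcal Z|. \tag{13}$$

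A train of $\mathcal B$ is formed at most $\beta Q_f\le u\bar D$ before a train of $\mathcal A_{\ell+1}$. By Lemma A.2(d), two trains that make requests at the same instant are formed within $\bar D$ of each other. Since $W=(u+1)\bar D$, every train that contributes to $Y$ belongs to $\mathcal A_\ell$.

*Step 2: describing the refusals.* A hat denotes rounding down to $\Gamma$. Consider a train $k\in\mathcal A_\ell$, of flow $f$, that makes a request in round $\nu=k+\ell$. Let $\theta$ be the true time with $v_f(\theta)=\nu Q_f$, and let $I$ be the interval of Lemma A.3(b). Put $(f,\nu\bmod M,\hat\theta,I)$ into $\mathcal R$. Let $\mathcal W=\{(e,\hat t):(e,t)\in\mathcal Z\}$.

All these times lie in $[0,M\xi]$, so the pairs $(f,\nu\bmod M)$ are distinct. Also $|\mathcal R|\le|\mathcal A_\ell|$ and $|\mathcal W|\le|\mathcal Z|$.

Suppose that a slot at offset $y$ in round $\nu$ is refused to this train at $(e,t)\in\mathcal Z$, where $e=e_{f,j}$. Then $j\in I$. Both $t$ and $\theta$ are at most $\bar D$ after the formation of the train, so $v_f(t)-\nu Q_f$ differs from $t-\theta$ by at most $J$. Lemma A.2(a) gives

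$$\theta+\Delta_{f,j}+y\in[t-w_e-3J,\ t+2J].$$

Rounding changes $t-\theta$ by at most $\xi$, and $3J\le\xi$. The slot therefore meets $(e,\hat t)$. By Lemma A.3(a), distinct refusals concern distinct slots of $\mathcal R$. Thus

$$Y\le X. \tag{14}$$

*Step 3: bounding the mean.* Fix $(e,t)\in\mathcal Z$. We bound the mean number of slots of $\mathcal R$ that meet $(e,\hat t)$, holding the descriptors fixed.

Consider a descriptor of flow $f$ and round $\nu$, with $e=e_{f,j}$ and $j\in I$. The interval in (10) has length at most $(1+4\zeta)w_e$. The main phase of the descriptor therefore contributes at most

$$\frac{(1+4\zeta)w_e}{P_f}=(1+4\zeta)^2K\frac{r_f}{R_e}$$

to the mean, and its pilot phase contributes at most $1/\beta$ times this amount.

A phase contributes only if one of its offsets $y$ satisfies (10) with $\hat\theta$ and $\hat t$. In that case $t-\theta-\Delta_{f,j}-y\in[-3\xi,\,w_e+3\xi]$. In particular $|t-\theta|\le\bar D$, and so

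$$\big|v_f(t)-\Delta_{f,j}-(\nu Q_f+y)\big|\le w_e+3\xi+J\le2w_e. \tag{15}$$

Phases are at least $5w_e$ apart. For each flow, at most one phase of one descriptor can therefore contribute.

Suppose that this is a main phase. Since $j\in I$, the train made a pilot request at $e$ in round $\nu$. By Lemma A.2(a), (15) and the guards, all pilot requests of round $\nu$ at $e$ were made before $t$, and all requests of later rounds come after $t$. By R1, flow $f$ is thus registered at level $\ell$ at time $t$.

The active flows at $e$ have total rate at most $R_e$. Summing over flows, the mean for this window is at most $(1+4\zeta)^2K(\rho_{e,\ell}(t)+1/\beta)$. For $\zeta\le1/20$,

$$(1+\zeta)(1+4\zeta)^2\le(1-2\zeta)(1+15\zeta).$$

Summing over $\mathcal Z$ and using (5) and (13), we get

$$(1+\zeta)\bar X\le(1-2\zeta)\sum_{(e,t)\in\mathcal Z}\kappa_{e,\ell}(t)\le(1-2\zeta)Y. \tag{16}$$

*Step 4: halving.* Inequality (11) holds for all choices of $\mathcal R$ and $\mathcal W$, including those obtained from this execution. By (13), $2u\Lambda|\mathcal W|\le\zeta Y$. With (14) and (16),

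$$Y\le(1-2\zeta)Y+\zeta Y+2u\Lambda|\mathcal A_\ell|.$$

Hence $Y\le2u^2\Lambda|\mathcal A_\ell|$, and

$$|\mathcal A_{\ell+1}|\le\beta|\mathcal B|\le\frac{\beta Y}{q}=\frac{Y}{4u^2\Lambda}\le\frac{|\mathcal A_\ell|}2.$$

This is (12). ∎

## Appendix B. Proof of Theorem IV.2

We may assume that the mechanism delivers every packet, since otherwise its latency is infinite. Both lower bounds use two facts.

*Shift invariance.* If the clocks of a set of nodes and all their inputs are shifted by the same time, their outputs are shifted by that time.

*Contention.* If $N$ packets enter a box together, the $i$th packet to cross the shared link spends at least $i+1$ in the box. Their average delay in the box is thus at least $(N+3)/2$.

We use a triangle-free system of lines, in the style of [13]. Choose a prime $p$ with $\max(N,h)\le p\le2\max(N,h)$. Let $A=\{(i,i^2):0\le i<N\}\subset\mathbb F_p^2$. No three points of $A$ are collinear.

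The flows are the pairs $(x,a)\in\mathbb F_p^2\times A$. In layer $j$, flow $(x,a)$ crosses the box $(j,x+ja)$. Each box carries exactly one flow of each direction $a$, so directions serve as the colors of Section VI. Two distinct flows that meet have different directions and share only one box.

Suppose that a flow $(x,a)$ meets another flow $(x',a')$ in layer $j_1$ and another flow $(x'',a'')$ in layer $j_2\ne j_1$. If the latter two met in some layer $j_3$, the three directions would be distinct. Adding the three meeting equations would give

$$(j_2-j_1)a+(j_1-j_3)a'+(j_3-j_2)a''=0.$$

The coefficients sum to zero, and the first is nonzero in $\mathbb F_p$. The three directions would be collinear, which is impossible. Hence *the flows that meet a given flow do not meet each other off its route.*

For each box $z$, fix a reference experiment: choose its clocks, and let one packet of each of its flows arrive at time zero. Let $d_z(f)$ be the resulting delay of flow $f$. By contention and averaging over all flows, some flow $f$, with boxes $z_1,\dots,z_h$, satisfies

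$$\sum_{j=1}^hd_{z_j}(f)\ge h(N+3)/2.$$

Now let $f$, and each flow that meets it, send one packet. Let $t_1$ be the time at which the packet of $f$ reaches $z_1$, and set $t_{j+1}=t_j+d_{z_j}(f)$. Give $z_j$ the clocks of its reference experiment, shifted by $t_j$.

Let $f'\ne f$ cross $z_j$. Its source and its earlier boxes see no other packet. We can therefore shift their clocks, and the generation time of its packet, so that the packet reaches $z_j$ at time $t_j$. These shifts concern disjoint sets of nodes for different flows $f'$.

The mechanism is tagless. By induction on $j$, box $z_j$ observes exactly its reference experiment, and the packet of $f$ leaves it at $t_{j+1}$. Including the first link, the latency of this packet is at least $1+h(N+3)/2$. ∎

## Appendix C. Proof of Theorem IV.3

The recursion resembles the lower bound of [7] for strategies that ignore the future route of a packet. Here the mechanism knows all routes, and the adversary uses clock offsets instead.

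The flows are the vectors $x\in\{0,\dots,N-1\}^h$. In layer $j$, flows share a box if they agree in all coordinates except the $j$th. The colors of Section VI are $\sum_ix_i\bmod N$.

The *cone* of a box or source consists of itself and all boxes and sources from which it can be reached. A *scenario* fixes the clocks in the cone and one packet generation time for each source in it. Information travels only downstream, so a scenario determines everything that the box or source sends.

Give each source an arbitrary scenario. We define scenarios for the boxes layer by layer. Let $z$ be a box in layer $j$. For a flow $x$ through $z$, let $z_x$ be its previous box, or its source if $j=1$. Boxes in earlier layers mix only coordinates smaller than $j$, so all flows in the cone of $z_x$ have $j$th coordinate $x_j$. The $N$ cones are therefore disjoint.

Shift the scenario of each $z_x$ so that the packet of $x$ reaches $z$ at time zero. Together with any choice of clocks in $z$, this defines the scenario of $z$.

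Let $\lambda_j(x)$ be the time from the generation of the packet of $x$ until it leaves its box in layer $j$, in the scenario of that box. Let $\lambda_0(x)\ge1$ be the time until it reaches its first box, in the scenario of its source. By shift invariance, $\lambda_j(x)-\lambda_{j-1}(x)$ is the delay of $x$ in its layer-$j$ box. By contention, these differences average at least $(N+3)/2$ within each box.

The average of $\lambda_h(x)$ over all flows is thus at least $1+h(N+3)/2$. Some flow has at least this latency in the scenario of its last box. ∎
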